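# Learning Sparse Partial Orders against an Adversary: Polynomial Time Costs n^{2−ε} Mistakes if Factoring Is Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study on-line prediction of an unknown partial order on n elements whose Hasse diagram has O(n) arcs. The halving algorithm learns such an order with O(n lg n) mistakes, and we give a polynomial-time algorithm that makes O(n) mistakes when it chooses the query sequence itself. Our main result is that, for every ε > 0, an adversary who chooses the sequence forces every polynomial-time algorithm to make n^{2−ε} mistakes. This assumes pseudorandom functions computable by polynomial-size branching programs, which exist if factoring Blum integers is hard for polynomial-size circuits. Under the same assumption, the optimal exponent for such orders of width n^α, 0 < α ≤ 1, is exactly 1 + α. If the diagram may contain hidden vertices, the conditional n^{2−ε} bound extends to learner selected and random sequences.

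## 1 Introduction

Many large relations are generated by a few basic facts. A family has few parent–child pairs but may have many ancestor–descendant pairs, and the same is true of taxonomies and systems of prerequisites. Suppose that a learner is shown pairs of elements one at a time and must predict whether they are related. Can it profit from knowing that the relation has few generators?

Goldman, Rivest and Schapire [10] introduced the on-line study of binary relations. They treated total orders and n × m matrices with k row types. Both classes have few generators. A total order is generated by n − 1 arcs, and a matrix with k row types is generated by n + km arcs passing through k hidden vertices. The halving algorithm [20] learns any relation generated by O(n) arcs with O(n lg n) mistakes, but it is not efficient. One aim of [10] was to make it efficient, and for total orders this was achieved by approximate counting. Another aim was to understand how much the order of presentation matters.

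We answer both questions for partial orders with O(n) generating arcs, comparing sequences selected by the learner with sequences selected by an adversary. A polynomial-time learner that selects the sequence makes O(n) mistakes. Under a standard cryptographic assumption, a polynomial-time learner facing an adversary makes n^{2−ε} mistakes for every fixed ε > 0. It therefore does little better than a learner that always answers "no". The bound holds however the learner represents its hypotheses, and even if it knows the sequence in advance. For this class, control of the sequence is worth a factor O(lg n) to an unbounded learner and a factor n^{1−ε} to an efficient one.

We also identify the structure that an efficient learner can use. The matrix prediction algorithms of [13, 14, 21] learn every order of width w with O(nw lg² n) mistakes. For w ≥ n^α we prove a conditional lower bound of nw^{1−ε}, even when there are only 2n generating arcs. For sparse orders of any fixed height we obtain an exponent below 2. Assuming pseudorandom generators of constant locality, that exponent must tend to 2 as the height grows.

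When the arcs may pass through hidden vertices, the conditional n^{2−ε} bound holds for learner selected and random sequences as well. Under the same assumption, the smallest number of arcs generating a given matrix cannot be approximated within n^{1−ε}. We do not settle uniformly random presentation without hidden vertices.

Total orders remain the subject of active work [2], and the number of comparisons needed to sort an order of bounded width is known [8]. We know of no earlier computational lower bound for predicting sparse partial orders. Polynomial gaps between efficient and unbounded learners have been obtained for classes built from cryptographic functions [9], and for natural classes under assumptions about random formulas or planted subgraphs [3, 7].

The classical cryptographic lower bounds [18, 23] make an automaton simulate a many-pass computation by repeating the input inside one long instance. Here an instance is just a pair of names. A path in a graph with n vertices can remember only lg n bits, while we need it to reread an input of almost 2 lg n bits. We let the path guess each letter afresh whenever it needs it, and we add the guesses together. The guesses lie on a sphere, so the path reaches the prescribed endpoint only if they all agree.

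This use of a sphere is due to Behrend [6]. Graphs in which convexity forces paths to be unique, and products of such graphs, appear in lower bounds for shortcuts [15], spanners [1] and distance labels [19]. Our graph is of this kind. The new step is to run a many-pass computation along its paths.

## 2 The Learning Model and the Concept Classes

We use the model of [10]. The instances are pairs, and each is presented once. In each trial the learner predicts the label of a pair and is then told the label. The *query sequence* is chosen by the learner, by an adversary, or uniformly at random. A *polynomial prediction algorithm* uses time polynomial in n in each trial. It may be randomized, and its predictions need not agree with any concept in the class. We write [n] for {1, …, n}.

For a partial order on [n], the instances are the ordered pairs (u, v) of distinct elements, and (u, v) is positive if u < v. It is a *cover* if, in addition, no z satisfies u < z < v. The covers are the arcs of the Hasse diagram. We call the order *sparse* if it has at most 2n covers. Its *width* is the size of its largest antichain, and its *height* is the number of covers in its longest chain. The reachability relation of an acyclic digraph is a partial order, and all its covers are arcs of the digraph.

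A *network* for an n × n binary matrix M is an acyclic digraph with a separate vertex for each row and each column, and possibly other vertices, in which row u reaches column v exactly when M_{uv} = 1. The other vertices are *hidden*, since no instance mentions them. The *depth* is the largest number of arcs on a path. These are the rectifier networks, or OR-circuits, surveyed in [17].

There are at most n^{2m} orders with at most m covers, and at most (2n + 2s)^{2s} matrices having a network with at most s arcs. The halving algorithm makes at most lg |C| mistakes on a class C. It therefore makes O(n lg n) mistakes on sparse orders and on networks with O(n) arcs.

If P = NP, the consistent lists of arcs can be counted approximately [24], and the approximate halving algorithm of [10] attains O(n lg n) in polynomial time. So our lower bounds need some assumption.

We do not consider the helpful teacher of [10], whose bound is taken over all consistent learners. When the target is an antichain, a consistent learner can err on every pair.

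## 3 Learning a Partial Order

In this section we give our upper bounds. They need no assumptions.

### 3.1 Learner Selected Query Sequence

**Theorem 1** *There is a deterministic polynomial prediction algorithm that, with a learner selected query sequence, makes at most m + min{m, n − 1} mistakes on every partial order with m covers. For m ≤ ⌊n²/4⌋, every deterministic algorithm makes at least m mistakes on some order with at most m covers.*

**Proof:** The learner keeps a list F of finished elements and a stack of unfinished ones. It maintains three invariants:

- Every element below a member x of F precedes x in F.
- Every pair (y, x) with x in F has been presented.
- The stack is a chain with its least element on top.

If the stack is empty, the learner pushes any unfinished element. Let x be the top element. There are two cases.

*Case 1: some pair (y, x) with y unfinished has not been presented.* The learner selects it and predicts 0. If this is a mistake, then y < x. Hence y is not on the stack, and the learner pushes it.

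*Case 2: there is no such pair.* Then every y < x is finished. Indeed, if (y, x) was presented while y was unfinished, then y was pushed, and it was finished before x returned to the top.

The learner now scans F from last to first, selecting each pair (y, x) not yet presented. It predicts 1 exactly when some previously scanned z satisfies y < z and z < x. The labels of (y, z) and (z, x) are both known at that time. After the scan it pops x and appends it to F. This preserves the invariants.

In Case 2, a prediction of 1 is correct by transitivity. If y < z < x for some z, then z follows y in F, so the prediction is 1. Thus Case 2 errs only on covers.

Each mistake in Case 1 pushes a different non-maximal element. There are at most n − 1 such elements. There are also at most m, since each is the lower end of a cover.

For the lower bound, fix m pairs directed from one half of the elements to the other. Every subset of these pairs is a partial order. So the target can be chosen to contradict the learner on all m pairs. ∎

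For total orders this gives O(n) mistakes. In particular, the Ω(n lg n) bound listed for this selector in the conference version of [10] does not hold for mistakes; insertion sort already makes at most n − 1.

### 3.2 Adversary Presentation

We use the following result of Liu, Moridomi, Hatano and Takimoto [21]. It removes a logarithmic factor from a bound of Herbster, Pasteris and Pontil [14].

**Fact** *Let M be an n × n binary matrix. Suppose that there are unit vectors p_u and q_v, unknown to the learner, with (2M_{uv} − 1)⟨p_u, q_v⟩ ≥ γ for all u and v. Given γ > 0, a polynomial prediction algorithm makes O(n/γ²) mistakes on M against an adversary.*

**Lemma 1** *Suppose that for each i in [r], every row u has a set A_u^i of size at most a_i and every column v has a set B_v^i of size at most b_i, where a_i, b_i ≥ 1 and a_i b_i ≤ K. Suppose that M_{uv} = 1 exactly when A_u^i meets B_v^i for some i. Given only r and K, a polynomial prediction algorithm makes O(nr²K) mistakes on M against an adversary.*

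**Proof:** Multiply the indicator vector of A_u^i by (b_i/a_i)^{1/4}, and that of B_v^i by (a_i/b_i)^{1/4}. Both now have squared length at most √K. Concatenate these vectors over i. Then append a coordinate 1/√2 for rows and −1/√2 for columns.

The inner product of the resulting vectors is at least 1/2 if M_{uv} = 1, and equals −1/2 otherwise. Their squared lengths are at most r√K + 1/2. After normalizing, the Fact applies with γ = 1/(2r√K + 1). ∎

The next bound combines Dilworth's theorem with the usual dyadic decomposition of a total order, as used in [13].

**Theorem 2** *Given w, a polynomial prediction algorithm makes O(nw lg² n) mistakes against an adversary on every partial order of width at most w.*

**Proof:** Partition the order into at most w chains, and number each chain from the bottom. Let k = ⌈lg n⌉ + 1. Let A_u consist of the pairs (c, I) such that c is the chain of u and I is a dyadic subinterval of [2^{k−1}] containing the number of u. Then |A_u| = k.

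The elements of a chain c that lie below v form an initial segment. This segment is a union of at most k dyadic intervals I. Let B_v consist of the resulting pairs (c, I), over all chains c. Then |B_v| ≤ wk, and u < v exactly when A_u meets B_v. Apply Lemma 1. ∎

Bounded height also helps, though by much less.

**Theorem 3** *Fix h ≥ 1 and let c = (h + 1)^{−(h+1)}. Given s ≥ 2, a polynomial prediction algorithm makes O(h³ns^{1−c}) mistakes against an adversary on every matrix having a network of depth at most h with at most s arcs.*

**Proof:** Let θ_0 = s^c and θ_{i+1} = θ_i^{h+1}, so that θ_{h+1} = s. For 0 ≤ i ≤ h, call a vertex *i-light* if its out-degree is less than θ_i. Call it *i-heavy* if its out-degree is at least θ_{i+1}.

Let A_u^i be the set of endpoints of paths from u whose non-final vertices are all i-light. The empty path is allowed. Let B_v^i consist of v and all i-heavy vertices that reach v. Then

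|A_u^i| ≤ (h + 1)θ_i^h and |B_v^i| ≤ 1 + s/θ_{i+1} ≤ 2s/θ_{i+1}.

The product of these bounds is 2(h + 1)s/θ_i, which is at most 2(h + 1)s^{1−c}.

If A_u^i meets B_v^i, then u reaches v. Conversely, consider a path from u to v. It has at most h non-final vertices, so their out-degrees miss one of the h + 1 intervals [θ_i, θ_{i+1}). For this i, take the first vertex of the path that is i-heavy or final. It belongs to both sets. Apply Lemma 1 with r = h + 1. ∎

Given a sparse order of height h, attach a row vertex and a column vertex to each element of its Hasse diagram. This gives a network for the relation ≤ with at most 4n arcs and depth h + 2. So for each fixed height, the mistake exponent of sparse orders is strictly less than 2.

## 4 Branching Programs and Reachability

We now turn to lower bounds. We first show, without any assumption, that a sparse graph can display a large truth table. We then make the table pseudorandom.

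### 4.1 Embedding a Program in a Sparse Graph

A *T-pass program of width W* reads a word a = (a_1, …, a_d) over an alphabet Σ from left to right, T times. It has transition functions

δ_{τ,i} : [W] × Σ → [W], for 0 ≤ τ < T and i in [d].

It starts in state 1. Step τd + i replaces the state σ by δ_{τ,i}(σ, a_i). The program accepts if its final state is 1.

**Theorem 4** *Let d ≥ 3, T ≥ 1 and Q ≥ (T + 1)^d be integers, and let |Σ| = Q^{2d−3}. There are a set V, disjoint subsets V_in and V_out of V, and an injection a ↦ (u_a, v_a) from Σ^d to V_in × V_out, all depending only on d, T and Q, with the following property. For every T-pass program of width Q on Σ^d, there is an acyclic digraph G on V such that:*

1. *u_a reaches v_a if and only if the program accepts a;*
2. *u reaches v for every other pair (u, v) in V_in × V_out;*
3. *G has at most Q^{d(d+2)} vertices and arcs in total, and depth at most dT.*

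**Proof:** Let X = [Q]^d and Y = [(T + 1)Q]^d. The hypothesis on Q gives

|Y| ≤ Q^{d+1}, dT + 1 ≤ Q, and Q ≥ 8.

The squared lengths of vectors in X take at most dQ² ≤ Q³ values. Hence there is a set B ⊆ X of exactly Q^{d−3} vectors with a common squared length ρ. Identify Σ with X × B. A word a is then a pair of tuples x in X^d and b in B^d, with a_i = (x_i, b_i).

*The main graph.* Its vertices are the triples (t, y, σ) with 0 ≤ t ≤ dT, y in Y^d and σ in [Q]. Let t = τd + i, where 0 ≤ τ < T and i is in [d]. For each β in B such that y_i − τβ lies in X, we include the arc

(t − 1, y, σ) → (t, y′, δ_{τ,i}(σ, (y_i − τβ, β))).

Here y′ is obtained from y by adding β to its ith component. That component remains in Y, since it equals (y_i − τβ) + (τ + 1)β. We call β the *guess* made by the arc.

Let V_in consist of the vertices (0, x, 1) with x in X^d. Let V_out consist of the vertices (dT, y, 1) with y in Y^d. For a word a = (x, b), put

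u_a = (0, x, 1) and v_a = (dT, x + Tb, 1).

This pair determines x and b, so the map is injective.

*The simulation.* If the program accepts a, then guessing b_i whenever letter i is read gives a path from u_a to v_a.

Conversely, take any path from u_a to v_a in the main graph. Fix i, and let β_0, …, β_{T−1} be its guesses for letter i. Only these steps change the ith component, so the guesses sum to Tb_i. Therefore

∑_τ ‖β_τ − b_i‖² = 2Tρ − 2⟨∑_τ β_τ, b_i⟩ = 2Tρ − 2Tρ = 0.

Every guess for letter i thus equals b_i. Just before step τd + i, the ith component is then x_i + τb_i. So the letter supplied to δ_{τ,i} is (x_i, b_i) = a_i. The states along the path are those of the program on input a, and the last state is 1. Hence the program accepts.

*The remaining pairs.* A pair ((0, x, 1), (dT, y, 1)) has the form (u_a, v_a) exactly when y_i − x_i lies in TB = {Tβ : β in B} for every i. For each i, add vertices g(i, ξ) for ξ in X and g′(i, η) for η in Y. Add the arcs

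- (0, x, 1) → g(i, x_i), for every x in X^d;
- g(i, ξ) → g′(i, η), whenever η − ξ is not in TB;
- g′(i, y_i) → (dT, y, 1), for every y in Y^d.

No arc enters V_in or leaves V_out. So the new paths from V_in to V_out have exactly three arcs, and they join exactly the pairs that are not of the form (u_a, v_a). This proves (1) and (2). The graph is acyclic, and its depth is at most dT because dT ≥ 3.

*The size.* The main graph has at most Q^{d²+d+2} vertices, each of out-degree at most Q^{d−3}. Its vertices and its arcs therefore each number at most Q^{d²+2d−1}.

We added at most 2d|Y| ≤ 2Q^{d+2} vertices and at most 2d|Y|^d + d|Y|² ≤ 3Q^{d²+d+1} arcs. The total is at most 7Q^{d²+2d−1} ≤ Q^{d(d+2)}. ∎

We call the pairs (u_a, v_a) *designated*. Given a size budget s, take Q = ⌊s^{1/(d(d+2))}⌋. For fixed d, the number of designated pairs is then

Q^{d(2d−3)} = Ω(s^{2−7/(d+2)}). (∗)

### 4.2 Pseudorandom Programs

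A random string is *pseudorandom* if every polynomial-size family of circuits distinguishes it from a uniform string with advantage o(1). Pseudorandom functions are defined in the same way, using oracle circuits [12]. Our main assumption is the following.

**Assumption A** *There are an integer c ≥ 1 and a pseudorandom family of functions {0,1}^λ → {0,1}, each computed by a branching program of length and width at most λ^c that reads one prescribed input bit in each step.*

By Barrington's theorem [5], pseudorandom functions in NC¹ suffice. Naor and Reingold [22] construct such functions from the hardness of factoring Blum integers, and also from the decisional Diffie–Hellman assumption. Banerjee, Peikert and Rosen [4] construct them from a ring learning-with-errors assumption. In each case we take hardness against polynomial-size circuits.

We use a second assumption only to obtain constant height or depth. Generators of this kind originate in Goldreich's proposal [11]; see also [16].

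**Assumption B** *There are a constant κ and a pseudorandom generator from λ bits to λ² bits in which each output bit depends on at most κ input bits.*

**Lemma 2** *Fix integers d ≥ 3 and C ≥ 0. Under Assumption A, for every large Q there are a T with (T + 1)^d ≤ Q and a random list of Q^C programs, as in Theorem 4, whose concatenated truth tables are pseudorandom against circuits of size polynomial in Q. Under Assumption B, the same holds with T independent of Q.*

**Proof:** Under Assumption A, let λ = ⌊Q^{1/(2cd)}⌋ and T = λ^c. For large Q we have (T + 1)^d ≤ Q.

Encode each pair (j, a), with j in [Q^C] and a in Σ^d, by writing j and each letter in binary in fixed fields. This takes O(lg Q) bits, which we pad with zeros to length λ. Draw f from the pseudorandom family. Program j computes f on the encoding of (j, a).

For fixed j, each input bit of f is constant or depends on a single letter. So one pass simulates one step of the branching program, with width at most λ^c ≤ Q. We add idle passes if needed, and let the last transition send exactly the accepting states to state 1. The truth tables are values of f at distinct points, and Q is polynomial in λ. Hence they are pseudorandom.

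Under Assumption B, let λ = ⌊√Q⌋. Split the output of the generator into λ blocks G_1, …, G_λ of λ bits each. Encode (j, a) by digits z_1, …, z_e in [λ], each depending only on j or only on one letter. The number e can be taken independent of Q. For a uniform seed ζ, let program j compute the first bit of

G_{z_e}(⋯ G_{z_1}(ζ) ⋯).

This is the tree construction of [12], with arity λ and constant depth. Replace the outputs of the generator at the polynomially many internal nodes by uniform strings, one node at a time from the root. Each replacement has negligible advantage, so the entire table is pseudorandom.

The required bit is the value of a formula of depth e and fan-in κ in the seed bits. A node at depth i of this formula is a position in [λ]. For i < e, this position and the digit z_{e−i} determine the node's gate and the positions of its children.

The program follows each of the κ^e branches in turn, using one pass per digit. It remembers its current position, and it records the gates and seed bits that it meets. The record has O(1) bits and determines the answer. So the width is O(λ) ≤ Q, and T = eκ^e. ∎

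The next lemma converts pseudorandomness into mistakes.

**Lemma 3** *For each n, fix L designated instances, where L → ∞. Consider a random target whose labels on them are pseudorandom against circuits of size polynomial in n. Suppose that either*

*(a) the designated instances are presented first, in a fixed order; or*

*(b) all other labels are the same for every target, and the sequence is learner selected or uniformly random.*

*Then every polynomial prediction algorithm makes at least L/3 mistakes, with probability 1 − o(1), on some fixed target.*

**Proof:** Given L bits, use them as the designated labels and simulate the learner until all of them have been presented. In both cases, the simulation knows every label it needs. If the learner exceeds its time bound or makes an illegal move, substitute a default move. Accept if there are at least L/3 mistakes on designated instances. This test has polynomial size.

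If the bits are uniform, each is independent of everything that happens before it is revealed. The number of mistakes on them is then binomial with parameters L and 1/2. So the test accepts with probability 1 − o(1).

By pseudorandomness, the same holds for the random target, on which no default move is needed. Averaging over targets gives a fixed one. ∎

### 4.3 The Lower Bound for Partial Orders

We can now prove the main result.

**Theorem 5** *Fix ε > 0.*

*(a) Under Assumption A, the following holds for every α in (0, 1], every polynomial prediction algorithm and all large n. For every integer w with n^α ≤ w ≤ n, there is a sparse order of width at most w on which an adversary forces nw^{1−ε} mistakes with probability 1 − o(1). In particular, w = n gives n^{2−ε} mistakes.*

*(b) Under Assumption B, there is a constant h = h(ε) such that, for every polynomial prediction algorithm and all large n, an adversary forces n^{2−ε} mistakes with probability 1 − o(1) on some sparse order of height at most h.*

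*In both parts, the query sequence is independent of the learner and of the target.*

**Proof:** Choose d ≥ 3 with 7/(d + 2) < ε.

(a) Use the size budget s = w/3, and let r = ⌊n/w⌋. Since w ≥ n^α, both n and r are at most Q^C for some constant C. Take the first r programs from Lemma 2. Let H_1, …, H_r be disjoint copies of their graphs from Theorem 4.

These graphs use at most n/3 elements. Arrange the remaining elements in a directed path z_1 → z_2 → ⋯. For large n, this path has at least r + 1 vertices. Add arcs from z_j to every vertex of H_j, and from every vertex of H_j to z_{j+1}. The target is the reachability order of the resulting acyclic graph.

The path has fewer than n arcs. Each H_j contributes at most 2w/3 arcs, including those just added. So the order is sparse.

An antichain with more than one element lies within a single H_j, so the width is at most w. A path that leaves H_j cannot return, so reachability within H_j is unchanged.

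The labels of the designated pairs are therefore the concatenated truth tables. By (∗), their number is

L = Ω((n/w) · w^{2−7/(d+2)}),

which is at least 3nw^{1−ε} for large n. The adversary presents these pairs first. Apply Lemma 3(a).

(b) Use s = n and a single program from the second part of Lemma 2. Pad its graph with isolated elements. The order has at most n covers and height at most dT, which is a constant. Apply (∗) and Lemma 3(a). ∎

Theorems 2 and 5(a) show that, under Assumption A, the optimal polynomial-time exponent for sparse orders of width ⌈n^α⌉ is exactly 1 + α. The exponent for the halving algorithm is 1 at every width.

The n^{2−ε} bound under Assumption A does not depend on vertices of high degree. Take one graph with s = n/3, and replace each non-isolated vertex by a directed path with one node for each incident arc. Attach the incoming arcs to the first nodes and the outgoing arcs to the last nodes. Represent u_a by the first node of its path and v_a by the last. This preserves the designated labels. After padding, it gives an order with at most n covers whose Hasse diagram has maximum degree 3.

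There is a similar gap for independent examples. An unbounded learner achieves any fixed error on sparse orders from O(n lg n) examples, by choosing a consistent order.

**Corollary 1** *Under Assumption A, for every ε > 0 and all large n there is a distribution on pairs with the following property. Every polynomial-time learner that receives n^{2−ε} independent labeled examples has, for all large n, prediction error at least 1/4 in expectation on some sparse order.*

**Proof:** Use the uniform distribution on the L ≥ 3n^{2−ε} designated pairs from Theorem 5(a) with w = n. A test pair is absent from the sample with probability at least 2/3. With uniform labels, the expected error is therefore at least 1/3. With pseudorandom labels it is at least 1/3 − o(1). Average over targets. ∎

### 4.4 Hidden Vertices

The algorithm of Theorem 1 finds the covers by asking about intermediate elements. When those elements are hidden, choosing the sequence no longer helps.

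**Theorem 6** *Fix ε > 0 and a polynomial prediction algorithm, with the sequence selected by the learner, uniformly at random, or by an adversary. Under Assumption A, for all large n there is an n × n matrix, having a network with at most n arcs, on which the algorithm makes n^{2−ε} mistakes with probability 1 − o(1). Under Assumption B, the same holds with depth bounded in terms of ε.*

**Proof:** Choose d as in Theorem 5, use s = n, and take one program from Lemma 2. Use V_in as rows and V_out as columns, adding isolated vertices until there are n of each.

By Theorem 4, the designated entries form the truth table. Every other entry in V_in × V_out is 1, and all remaining entries are 0. Thus only the designated entries depend on the target. Apply (∗) and Lemma 3. ∎

The difficulty remains when the whole matrix is given. Let opt(M) be the least number of arcs in a network for M. The network with one arc for each 1 has at most n · opt(M) arcs, because every nonzero row needs an outgoing arc. This trivial approximation is nearly the best possible.

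**Theorem 7** *Under Assumption A, for every ε in (0, 1), no randomized polynomial-time algorithm can, for every n × n matrix M, output a number between opt(M) and n^{1−ε} opt(M) with probability at least 2/3.*

**Proof:** Use the matrices of Theorem 6, with d large enough that there are L ≥ n^{2−ε/2} designated entries. When these entries come from Lemma 2, we have opt(M) ≤ n. The algorithm then outputs at most n^{2−ε} with probability at least 2/3.

By the count in Section 2, only 2^{o(L)} matrices have a network with at most n^{2−ε} arcs. So with uniform designated entries, opt(M) > n^{2−ε} with probability 1 − o(1). The output then exceeds n^{2−ε} with probability at least 2/3 − o(1). This contradicts Lemma 2. ∎

## 5 Conclusions and Open Problems

Table 1 collects our bounds for polynomial prediction algorithms. Every upper bound is unconditional. In each row after the first, the halving algorithm makes only O(n lg n) mistakes.

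| Concept class | Instance selector | Lower bound | Upper bound | Conditions for the lower bound |
|---|---|---|---|---|
| Order with at most m covers | Learner | m | 2m | deterministic; m ≤ ⌊n²/4⌋ |
| Sparse order | Adversary | n^{2−ε} | n² | Assumption A |
| Sparse order of width w | Adversary | nw^{1−ε} | O(nw lg² n) | Assumption A; w ≥ n^α |
| Sparse order of fixed height h | Adversary | n^{2−ε} | O(n^{2−c}), c = c(h) > 0 | Assumption B; h ≥ h(ε) |
| Network with n arcs | Learner, random or adversary | n^{2−ε} | n² | Assumption A |

Table 1: Mistake bounds for polynomial prediction algorithms.

Under Assumption A, efficient halving for total orders cannot be extended to all orders with equally short descriptions. Against an adversary, a polynomial-time learner can exploit small width. At any width n^α, knowing in addition that there are few covers does not improve its exponent.

The main open problem is to learn sparse orders under uniformly random presentation. Our lower bound does not apply there, because the learner also sees pairs involving intermediate elements. It would also be interesting to determine how the exponent depends on the height, and whether Theorem 5(a) follows from the existence of one-way functions alone.
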